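# From One Label to Almost Linearly Many: Near-Optimal Separations in the $k,l$-WL Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k,l$-WL test of Zhou, Wang and Zhang runs the $k$-dimensional Weisfeiler–Lehman (WL) test on all copies of a graph in which $l$ nodes are labeled. Their hierarchy theorem says that one more dimension is strictly stronger than one more label. Later work implies that no fixed number of labels replaces a dimension. We determine, up to a factor polylogarithmic in $k$, the size of the smallest graphs on which this happens. For all $k\ge2$ and $l\ge0$, there are two graphs with $(k+l)\,\mathrm{polylog}\,k$ nodes that $(k+1)$-WL distinguishes without labels and $k,l$-WL does not. Every such pair has more than $k+l$ nodes, and Cai–Fürer–Immerman pairs need $\Omega(kl)$. Thus, on $n$-node graphs, one dimension is worth $n/\mathrm{polylog}\,k$ labels, uniformly for $k$ up to $n/\mathrm{polylog}\,n$. The proof encodes a fault-tolerant counter in a sparse parity system.

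## 1 Introduction

Two common ways to make a graph neural network (GNN) more expressive are to raise its dimension and to label nodes. Labeling underlies relational pooling (Murphy et al., 2019) and many subgraph GNNs (Qian et al., 2022). Zhou et al. (2023) combine both resources in the $k,l$-WL test. They prove that each resource strictly adds power, and that
$$k,l+1\text{-WL}\ \prec\ k+1,l\text{-WL}\qquad(k\ge2,\ l\ge0).$$
Their separating graphs have $2^{\Omega(k+l)}$ nodes.

On graphs of a given size, enough labels decide isomorphism. The comparison is therefore a quantitative question: how many labels does it take to replace one dimension?

The construction of Cai, Fürer and Immerman (CFI) suggests about $n/k$ labels on $n$-node graphs, and that many always suffice on CFI pairs. If this were the answer, labels would become a cheap substitute as $k$ grows. We show that almost linearly many are needed.

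The paper is organized around three contributions.

1. Section 4 translates parity systems into graphs with no loss in the number of pebbles. It then gives sparse systems whose refutation width does not drop, even by one, when any nearly linear number of variables is made free.
2. Section 5 states the near-optimal separation and the resulting exchange rate between labels and dimensions.
3. Appendix A contains the proofs. The main device is a counter that runs through exponentially many sets of positions and vacates each set in turn.

## 2 Related Work

**Labels and dimensions.** Qian et al. (2022) and Zhang et al. (2024) compare subgraph GNNs with higher-order tests. Raßmann et al. (2024) classify counting logics in which some variables cannot be requantified. Their theorem implies that $k,l$-WL does not subsume $(k+1)$-WL for any $l$, so this qualitative statement is not new. Their model also lets labels be placed later in the game, which we do not treat.

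Neuen and Seppelt (2026) show that deletion distance is monotone under oddomorphisms. Apply this to a chain of $l+1$ bounded-degree graphs, each of treewidth $k$ and order $O(k)$. The result is a separating CFI pair with $O(k(l+1))$ nodes. This is the best earlier bound we know, and it already settles the case of fixed $k$.

**Succinct parity systems.** Lower bounds from parity equations go back to Cai et al. (1992) and Atserias et al. (2009). Grohe et al. (2023) and de Rezende et al. (2024) compress such systems to force many WL iterations. Curticapean et al. (2026) represent machine states by sparse vectors and make WL run a counter. We use this representation too. In their systems a state uses one coordinate from each of a fixed list of blocks. Our states must be able to avoid any small set of coordinates.

**Fault tolerance.** We borrow the idea of two encoded registers, rewritten in turn and linked by a PCP of proximity, from hardness proofs for reconfiguration (Karthik and Manurangsi, 2023; Hirahara and Ohsaka, 2024). We also use expander codes (Sipser and Spielman, 1996) and expander replacement (Papadimitriou and Yannakakis, 1991). The new ingredients are an encoded state that prescribes which of its own positions are absent, and an analysis that is exact to one pebble.

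## 3 Preliminary

Graphs are finite and simple and may carry node features. Logarithms have base two. We index WL as Zhou et al. (2023) do, so $2$-WL has the power of color refinement.

For $k\ge2$, $k$-WL first colors each $k$-tuple by its isomorphism type. Each iteration appends, for every coordinate, the multiset of colors obtained by varying that coordinate. Let $\mathrm{wl}_k(G)$ be the resulting graph color. For $\boldsymbol u\in V(G)^l$, the graph $G^{\boldsymbol u}$ gives node $u_i$ the extra feature $i$. The $k,l$-WL color of $G$ is the multiset
$$\{\!\{\mathrm{wl}_k(G^{\boldsymbol u})\mid \boldsymbol u\in V(G)^l\}\!\}.$$
We write $A\preceq B$ if $B$ distinguishes every pair that $A$ does, and $A\prec B$ if in addition $B\not\preceq A$.

In a round of the *bijective $k$-pebble game*, Spoiler lifts one of $k$ pebble pairs. Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler puts the pair on some $(v,f(v))$. Spoiler wins when the pebbles fail to define a partial isomorphism. He can force a win exactly when $k$-WL distinguishes $G$ and $H$ (Cai et al., 1992; Hella, 1996; see Grohe, 2021, for this indexing).

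## 4 Parity Systems: A Framework for Separation

### 4.1 Sites: from affine constraints to graphs

A *site system* is a finite set of sites $v$. Each has a variable set $X_v$ and a nonempty affine space $A_v\subseteq\mathbb F_2^{X_v}$. A *solution* on a set of sites picks an element of each $A_v$ so that shared variables agree.

In the *$(k,Q)$-site game*, Duplicator first fixes a solution on the set $Q$ of sites. Spoiler then repeatedly lifts and places $k$ pebbles on sites. A site that is neither pebbled nor in $Q$ loses its value. Duplicator must extend the current solution to each newly pebbled site, and loses if she cannot.

**Lemma 4.1.** Every site system gives graphs $G,H$, each with $\sum_v|A_v|$ nodes, such that for all $k\ge2$:

(a) if Spoiler wins the $(k,\emptyset)$-site game, then $k$-WL distinguishes them;

(b) if Duplicator wins the $(k,Q)$-site game whenever $|Q|\le l$, then $k,l$-WL does not.

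### 4.2 Width: labels as free variables

Identify a set of variables with its sum over $\mathbb F_2$. Given a set $S$ of variables, a *$(k,S)$-derivation* may infer $f+g=b+b'$ from $f=b$ and $g=b'$ provided that
$$|(f\cup g)\setminus S|\le k.$$
A *refutation* is a derivation of $0=1$.

**Lemma 4.2.** Let $\Sigma$ be a set of equations, each with between $1$ and $a$ variables, and let $k\ge3a$. Suppose $\Sigma$ has a $(k+1,\emptyset)$-refutation but no $(k,S)$-refutation with $|S|\le al$. Then two graphs with $O_a(|\Sigma|)$ nodes are distinguished by $(k+1)$-WL and not by $k,l$-WL.

### 4.3 The counter: avoiding every small set

**Proposition 4.3.** There is a constant $a\ge3$ with the following property. For every sufficiently large $k$, there are

- a number $r\ge k/(\log k)^{O(1)}$,
- nonempty variable sets $s,t$ of size at most $k-1$, and
- $O(k\log^2k)$ homogeneous equations, called *moves*, each with at most $a$ variables,

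such that:

(a) $t=0$ has a $(k+1,\emptyset)$-derivation from $s=0$ and the moves;

(b) if $|S|\le r/2$, then the moves together with $s=0$ and $t=1$ have no $(k,S\cup s\cup t)$-refutation.

The derivation in (a) is the run of a counter stored on an expander. Each counter value names a region of the expander. When the derivation is widest, it uses no variable of the named region. For any $S$, some value names a region that covers $S$, and at that moment the free variables save nothing. Error correction prevents them from being used to skip this value.

## 5 The Exchange Rate in the $k,l$-WL Hierarchy

### 5.1 Near-optimal separation

Let $n(k,l)$ be the least order of two graphs that $(k+1)$-WL distinguishes and $k,l$-WL does not.

**Theorem 5.1.** There is an absolute constant $C$ such that for all $k\ge2$ and $l\ge0$,
$$k+l\ <\ n(k,l)\ \le\ C\,(k+l)\,(\log k)^C .$$
The upper bound holds with connected graphs without node features.

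The hierarchy is monotone in both parameters, so the same pair serves for every increase in dimension.

**Corollary 5.2.** For $k'>k\ge2$ and all $l,l'\ge0$, two graphs with at most $C(k+l)(\log k)^C$ nodes are distinguished by $k',l'$-WL and not by $k,l$-WL.

In particular, Theorems 5.5 and 5.7 of Zhou et al. (2023) have witnesses of near-linear size.

Let $\ell_k(n)$ be the least $l$ for which $(k+1)$-WL $\preceq k,l$-WL on graphs with at most $n$ nodes. This is the least $l$ with $n(k,l)>n$, so Theorem 5.1 gives the exchange rate.

**Corollary 5.3.** For all $n\ge k\ge2$,
$$\frac{n}{C(\log k)^C}-k\ <\ \ell_k(n)\ \le\ n-k .$$

For example, at $k=\lfloor\sqrt n\rfloor$ one dimension is worth $n^{1-o(1)}$ labels. CFI pairs give only $\Omega(\sqrt n)$.

### 5.2 Connection with CFI pairs

The following observation explains why a new construction is needed. The proofs do not use it.

Suppose $(k+1)$-WL distinguishes the CFI pair over a connected base graph $F$. Then $F$ has treewidth at most $k$ (Dawar and Richerby, 2007), so some chordal supergraph of $F$ has a proper $(k+1)$-coloring. Deleting the smallest color class leaves treewidth at most $k-1$. Once one node in each gadget of that class is labeled, the usual cops-and-robber strategy wins with $k$ pebbles. A separating CFI pair therefore has $|V(F)|\ge(k+1)(l+1)$.

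## 6 Conclusions

The advantage of one dimension over $l$ labels already appears on graphs only a polylogarithmic factor larger than those on which $k,l$-WL is trivially complete. The constants are large, and the result is asymptotic. It remains open whether $n(k,l)=O(k+l)$. Our logarithmic factors come from the PCP of proximity and from the counter's clock.

## Appendix A. Proof

### A.1 From equations to graphs

**Proof of Lemma 4.1.** The nodes of $H$ are the pairs $(v,\alpha)$ with $\alpha\in A_v$, and the feature of $(v,\alpha)$ is $v$. Two nodes at distinct sites are adjacent if the sites share a variable and the assignments agree on all shared variables. Define $G$ in the same way from the linear spaces $A_v+A_v$.

(a) Spoiler pebbles nodes $(v,0)$ of $G$. Unless Duplicator loses, her answers form a solution on the pebbled sites. So he can follow his strategy for the site game.

(b) For each $Q$ with $|Q|\le l$, fix a winning strategy with initial solution $\alpha^Q$. Take an $l$-tuple of $G$ whose set of sites is $Q$, and send each entry $(v,\beta)$ to $(v,\beta+\alpha^Q_v)$. This defines a bijection between the $l$-tuples of $G$ and those of $H$.

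Consider the pebble game on two corresponding labeled graphs. After a pebble is lifted, let $\alpha_v$ be the current value at $v$ if there is one, and otherwise the answer Duplicator would give there. She plays $(v,\beta)\mapsto(v,\beta+\alpha_v)$. This preserves features and labels. It preserves adjacency and non-adjacency between pebbled nodes because her values agree on shared variables. ∎

**Proof of Lemma 4.2.** For each equation $E$, say $f=b$, introduce variables $w_{E,p,j}$ for $p\in f$ and $1\le j\le a$. Give $E$ the following sites, each consisting of the solutions of one equation:

- a *row* for each $p\in f$, with equation $p=\sum_jw_{E,p,j}$;
- a *column* for each $j$, on which $\sum_pw_{E,p,j}$ is $b$ if $j=1$ and $0$ otherwise.

An assignment to $f$ extends to a solution on these sites exactly when it satisfies $E$. We check the two hypotheses of Lemma 4.1.

*Spoiler.* He walks backward through the refutation, keeping a violated line and using one row for each of its variables. At each inference he pebbles the variables of both premises, which takes at most $k+1$ pebbles. One premise is violated. When he reaches an axiom $E$, he pebbles all its sites and wins. This last step uses at most $3a$ pebbles.

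*Duplicator.* Let $|Q|\le l$, and let $S$ consist of the variables of all equations of $\Sigma$ that have a site in $Q$. Then $|S|\le al$.

Call an assignment on a set $V$ with $|V\setminus S|\le k$ *consistent* if it satisfies all $(k,S)$-derivable equations supported in $V$. These equations are closed under addition. By linear algebra, every consistent assignment on a subset of $V$ therefore extends to a consistent assignment on $V$. The empty assignment is consistent because there is no refutation.

During the game, let $V$ consist of $S$, the variables $p$ of the pebbled rows, and the variables of each equation whose $a$ columns are all pebbled. Then $|V\setminus S|\le k$. Duplicator keeps a consistent assignment $\beta$ on $V$. For each $E$ separately, she also keeps a solution on all sites of $E$ that agrees with $\beta$ and with her current answers. Such data exist at the start and survive the lifting of a pebble.

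When a pebble is placed, she first extends $\beta$. Suppose $\beta$ gains a variable of $E$. Then $E$ has no site in $Q$, and some column $j$ of $E$ was unpebbled before this move. She chooses values for the variables of $E$ that satisfy $E$ and agree with the new $\beta$. For every $p$ whose value changes in the stored solution, she flips $w_{E,p,j}$.

The number of flips is even, and no previously pebbled site is affected. The invariant is restored, and she answers from the stored solution. ∎

### A.2 Proof of Theorem 5.1 from Proposition 4.3

**The lower bound.** Suppose $k,l$-WL does not distinguish graphs $G,H$ of order at most $k+l$. Choose $\boldsymbol u$ leaving at most $k$ nodes of $G$ unlabeled, and choose $\boldsymbol v$ with $\mathrm{wl}_k(G^{\boldsymbol u})=\mathrm{wl}_k(H^{\boldsymbol v})$. Let Spoiler pebble all unlabeled nodes against a winning strategy.

The pebbles and labels define a feature-preserving bijection. If it failed to be an isomorphism on some pair of nodes, Spoiler could keep the pebbles on that pair's unlabeled members, pebble its labeled members, and win. So $G\cong H$.

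**Bounded $k$.** Here the CFI construction suffices. Join $l+1$ copies of $K_{k+1}$ in a path by disjoint bridges. Take the nodes as sites and the edges as variables. Each site prescribes the parity of its incident edges, and exactly one prescribed parity is odd. The resulting graphs have $O_k(l+1)$ nodes.

With $k+1$ pebbles, Spoiler occupies the cliques in order, keeping one pebble while he crosses each bridge. This forces each bridge to equal the sum of the preceding parities. The last clique gives a contradiction.

Against $k$ pebbles, Duplicator picks a clique disjoint from $Q$. She keeps a global assignment that violates just one site, an unpebbled one in that clique. When Spoiler pebbles this site, she flips its edge to another unpebbled site of the clique. Now apply Lemma 4.1.

**Large $k$.** Take $J=\lfloor 2al/r\rfloor+1$ disjoint copies of the moves of Proposition 4.3. With new variables $\zeta_j$, add the equations
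$$s_j=0,\qquad t_j+\zeta_j=0\quad(1\le j\le J),\qquad \zeta_1+\dots+\zeta_J=1 .$$
Split each of these into a chain of equations with at most three variables, using new variables for its partial sums. Call the result $\Sigma$. It has $O(Jk\log^2k)\le(k+l)(\log k)^{O(1)}$ equations.

Summing the chain of an equation with $d$ variables takes width at most $d+1$. So in width $k+1$ we derive $s_j=0$, then $t_j=0$, then $\zeta_j=0$. The last chain is then refuted in width three.

Suppose $\Sigma$ had a $(k,S)$-refutation with $|S|\le al$. Some copy $j$ contains at most $r/2$ variables of $S$; call this set $S_j$. Set $\zeta_j=1$. Set all other $\zeta_i$, and all variables of the other copies, to zero. Replace each partial-sum variable by the sum it names.

Every axiom becomes $0=0$, $s_j=0$, $t_j=1$, or a move of copy $j$. The substitution respects addition and introduces only variables of $s_j\cup t_j$. We obtain a $(k,S_j\cup s_j\cup t_j)$-refutation, contrary to Proposition 4.3(b). Lemma 4.2 now gives the graphs.

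**Removing features.** Number the sites $1,\dots,d$. In both graphs, add a path $h_0h_1\cdots h_d$ and join $h_j$ to all nodes of site $j$. Add one node adjacent to the whole path, and attach enough leaves to give it the unique largest degree. The graphs become connected, and their order grows by a constant factor.

Color refinement identifies this node, then the path with its unique degree-two node $h_0$, and then the sites. So Spoiler still wins without features. Duplicator's bijections preserve sites, so she extends them by the identity on the new nodes. ∎

The rest of the appendix proves Proposition 4.3.

### A.3 Notations and tools

Fix $\delta=1/40$, $\eta=10^{-6}$ and $\lambda=\eta/20$. Let $D$ be a sufficiently large multiple of $40$, with $\eta D\ge2$. Let $q\ge2D$ be a fixed power of two. Asymptotic notation refers to $k\to\infty$ with these constants fixed.

An *expander* is a $D$-regular graph whose nontrivial eigenvalues have absolute value at most $\lambda D$. We use three published results.

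1. For fixed even $D\ge4$, there are $D$-regular graphs of every sufficiently large order whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$ (Friedman, 2008).
2. Every $D$-regular graph has a two-fold cover whose new eigenvalues are $O(\sqrt{D\log^3D})$ in absolute value, with an absolute implied constant (Bilu and Linial, 2006).
3. For every $\varepsilon>0$ there is a constant $\gamma$ with the following property. Every Boolean circuit of size $n\ge2$ has a list of at most $\gamma n\log^\gamma n$ constraints, each on at most $\gamma$ input and auxiliary bits. Every accepted input extends to an assignment satisfying them all. An assignment whose input has relative distance more than $\varepsilon$ from every accepted input violates at least a $1/\gamma$ fraction. This is the short PCP of proximity of Dinur (2007), built on Ben-Sasson and Sudan (2008); see also Goldreich and Meir (2007).

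By the first two results, expanders of every large order exist, and they have $B$-fold covers that are expanders for every power of two $B$.

For a node set $A$ in an expander of order $n$, the standard spectral bounds give
$$2e(A)\le D|A|\,(|A|/n+\lambda),\tag{1}$$
$$e(A,A^c)\ge D|A|/3\quad\text{if }|A|\le n/2.\tag{2}$$

**Lemma A.1.** Let $\rho\ge10\lambda$ and $|A|\le\rho n/20$. There is a set $\bar A\supseteq A$ with $|\bar A|\le\frac98|A|$ such that every node outside $\bar A$ has fewer than $\rho D$ neighbors in $\bar A$.

*Proof.* Assume $A\ne\emptyset$, and repeatedly add a node with at least $\rho D$ neighbors in the current set. Suppose $j=\lfloor|A|/8\rfloor+1$ nodes get added. The set then has at least $j\rho D$ edges and at most $\min(9j,2|A|)$ nodes. By (1), $2j\rho D\le9jD\rho/5$, which is false. ∎

The next lemma gives an expander code that can carry arbitrary data on every edge. Let $\Lambda=\mathbb F_q^2$, and call the first coordinate of a symbol its *data*.

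**Lemma A.2.** In an expander of order $m$, each node $u$ can be given a linear *local code* $\mathcal L_u\subseteq\Lambda^{E(u)}$ on its incident edges such that:

- distinct words of $\mathcal L_u$ differ on more than $\delta D$ edges;
- every assignment of data to the edges extends to a *codeword*, meaning an edge labeling that restricts to a word of each $\mathcal L_u$.

*Proof.* Let $[V_1\,|\,V_2]$ be a $2\delta D\times2D$ Vandermonde matrix with distinct evaluation points, split into equal halves. Choose independent uniform $\alpha_{u,e}\in\mathbb F_q^*$, and put
$$\mathcal L_u=\{(d_e,p_e)_e: V_1(d_e)_e+V_2(\alpha_{u,e}p_e)_e=0\}.$$
Any $2\delta D$ columns are independent, which gives the distance.

For the second claim, it suffices that the combined linear system in the unknowns $p_e$ has full row rank. A row dependency is a nonzero family $(w_u)$ of vectors in the row space of $V_2$ with
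$$\alpha_{u,e}w_{u,e}+\alpha_{v,e}w_{v,e}=0\qquad\text{for every edge }e=uv.$$
A nonzero $w_u$ has at least $0.95D$ nonzero entries, and each leads to a neighbor $v$ with $w_v\ne0$. By (1), at least $0.9m$ of the $w_u$ are nonzero. So at least $0.4Dm$ edges have two nonzero entries.

A fixed nonzero family is thus a dependency with probability at most $(q-1)^{-0.4Dm}$. There are at most $q^{Dm/20}$ families, so some choice of the $\alpha_{u,e}$ admits none. ∎

### A.4 Construction of the counter

**Cells.** Let $c_0$ be a constant specified below. Choose a power of two $B$ with $\log^{c_0+1}k\le B<2\log^{c_0+1}k$, and set
$$r=\lfloor k/B^3\rfloor,\qquad m=\lceil (k-1)/B\rceil+r,\qquad N=mB .$$
Then $N=(k-1)+rB+b_0$ with $0\le b_0<B$.

Let $Y_0$ be an expander of order $m$ with local codes from Lemma A.2. Let $Y$ be an expander that is a $B$-fold cover of $Y_0$. The nodes of $Y$ are *cells*, and its edges are *main wires*. Neighbors and distances of cells always refer to $Y$. Order the cells in each fiber. Local codes and codewords of $Y_0$ lift to $Y$.

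Fix a set $R_0$ of $N-(k-1)+D$ cells at pairwise distance at least three. It can be chosen greedily, because
$$|R_0|=O(k/B^2)=o(m).$$

**Counter values.** Put $z_{\max}=4^m-1$. Read $z\in\{0,\dots,z_{\max}\}$ as a string of base-four digits $z_u$ indexed by the nodes of $Y_0$. Call $z$ *valid* if:

- it has exactly $r$ digits $1$, one digit $2$, and no digit $3$;
- every node with digit $0$ or $2$ has at most $\eta D/2$ neighbors with a nonzero digit.

**Lemma A.3.** Any set of at most $r/2$ nodes of $Y_0$ receives digit $1$ in some valid string.

*Proof.* Enlarge the set by Lemma A.1 with $\rho=\eta/2$. Then add nodes, each at distance at least three from all earlier ones, until there are $r+1$. This is possible since $r=o(m)$. Give the last node digit $2$, the other chosen nodes digit $1$, and all remaining nodes digit $0$. ∎

Let $\pi(z)=z$ if $z$ is valid, and let $\pi(z)$ be one fixed valid string otherwise. The *region* $R(z)$ consists of the fibers with digit $1$ in $\pi(z)$, together with the first $b_0$ cells of the fiber with digit $2$. Exactly $k-1$ cells lie outside $R(z)$. Each of them has at most $\eta D/2$ neighbors in $R(z)$.

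Fix an embedding of four-digit strings in $\mathbb F_q$ and an orientation of $Y_0$. Let $\mathcal C_z$ be the set of codewords whose data on each edge $uv$ is $(z_u,z_v,\pi(z)_u,\pi(z)_v)$. These sets are nonempty and pairwise disjoint. Fix $c(z)\in\mathcal C_z$.

A symbol *flags* a main wire if its last two data digits put an endpoint of that wire in the region, by the rule above. Thus a member of $\mathcal C_z$ flags exactly the wires that meet $R(z)$.

**The successor test.** A circuit of size $O(m\log m)$ accepts exactly the pairs
$$(c,c')\quad\text{with }c\in\mathcal C_z,\ c'\in\mathcal C_{z'},\ z'\in\{z,z+1\}.$$
It needs only local checks, digit counts and an increment. Apply result 3 with $\varepsilon=\eta/(2D\log q)$, so that relative distance $\varepsilon$ means $\eta m$ input bits.

After repeating the list if necessary, the number of constraints lies between $m$ and $m\log^{c_0}m$. This fixes $c_0$, which does not depend on $B$ or $r$. Assign the constraints to distinct cells outside $R_0$.

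A cell outside $R_0$ *uses* the bits of its constraint, if it has one. It also uses all input bits that belong to the edges of $Y_0$ below its main wires. For each bit of the test, connect the cells that use it by *auxiliary wires* forming an expander, or a complete graph if there are too few cells. Each cell uses $O(1)$ bits and meets $O(1)$ wires.

**Tokens.** Put $L=\lceil\log^2k\rceil$ and $T=7L-1$. Divide the clock values $0,\dots,T$ into seven consecutive *phases* of length $L$.

A *view* at a cell assigns a bit to each incident auxiliary wire. It makes each incident main wire either *blank* or *live*. A live wire carries a triple $(\tau,x,y)$, consisting of a clock value and two symbols of $\Lambda$. We call $x$ and $y$ the *registers*. A register is *checked* by requiring its symbols on the live wires to extend to a word of the local code.

A *token* at a cell $i$ is a view with the following properties.

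- Some main wire is live. Unless $i\in R_0$, at most $\eta D$ are blank.
- The clocks on its live wires differ by at most one. Their minimum is the *clock of the token*.
- It obeys the rule for the phase of its clock:

| Phase | Checked | Further rule |
|---|---|---|
| 1 | $x$ | The $x$-symbols are those of $c(0)$. |
| 2 | $x$ | None. |
| 3 | $x,y$ | Some local word extending $x$ flags every blank wire. |
| 4 | $x,y$ | None. |
| 5 | $x,y$ | Every blank wire meets $R_0$. If $i\notin R_0$, the view passes the test. |
| 6 | $y$ | None. |
| 7 | $y$ | The $y$-symbols are those of $c(z_{\max})$. |

A view *passes the test* if some assignment to the bits used by $i$ satisfies its constraint, agrees with its auxiliary wires, and agrees with its two local words. These words are unique because $\eta<\delta$.

The tokens are the variables of the parity system. A set $g$ of tokens is a *cycle* if, for every wire and every nontrivial value, an even number of tokens of $g$ put that value on that wire. Here nontrivial means live on a main wire and $1$ on an auxiliary wire. Sums of cycles are cycles.

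### A.5 The run: proof of Proposition 4.3(a)

A *configuration* assigns values to all wires so that each cell either sees a token or is *erased*, meaning that all its wires are blank or zero. We identify a configuration with its set of tokens, which is a cycle.

Let $s$ be the configuration with clock $0$, both registers equal to $c(0)$, all auxiliary wires zero, and exactly the main wires meeting $R_0$ blank. Define $t$ likewise with clock $T$ and $c(z_{\max})$. Both have $k-1-D$ tokens.

We build a sequence of configurations from $s$ to $t$ in which consecutive members $f,f'$ satisfy $|f\cup f'|\le k+1$. It uses two kinds of steps.

**Changing one wire.** This introduces at most two new tokens, so it meets the bound whenever $|f|\le k-1$. With such steps we can rewrite an unchecked register, and we can rewrite the auxiliary wires in phases 4 and 6. We can also shift all clocks by one, provided the contents obey the rules for both clock values.

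**Switching the erased set between $R_0$ and $R=R(z)$.** This is done in phase 2 or 4 with all auxiliary wires zero. Steps can be reversed, so it suffices to reach the erased set $R\cup R_0$ from either side.

Starting from $R$, blank the live wires at cells of $R_0$ one at a time. These cells have no limit on blank wires. Every other unerased cell has at most $\eta D/2+1\le\eta D$ blank wires.

Starting from $R_0$, note that $|R|=o(N)$. By (1), every nonempty subset of $R$ induces average degree at most $\eta D/2$. So $R\setminus R_0$ has an order in which each cell has at most $\eta D/2$ earlier neighbors. Erase its cells in this order, one whole cell per step. Again each unerased cell has at most $\eta D/2+1$ blank wires. A step introduces at most $D$ new tokens, so the union has size at most $k-1$.

**The schedule.** From $s$, go to phase 2 and switch to $R(0)$. Then, for $z=0,1,\dots,z_{\max}-1$:

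1. Write $c(z+1)$ into $y$ and go to phase 4.
2. Switch to $R_0$, and write a satisfying assignment of the test on the auxiliary wires.
3. Go to phase 6 and write $c(z+1)$ into $x$. If $z+1=z_{\max}$, clear the auxiliary wires and advance to $t$.
4. Otherwise, write a satisfying assignment for the new pair and return to phase 4. Clear the auxiliary wires, switch to $R(z+1)$, and return to phase 2.

The *moves* are the distinct nontrivial equations $f+f'=0$ for consecutive configurations $f,f'$. Each has at most $a=2D+1$ variables. A move involves either the two ends of a wire, or one cell and its neighbors, and it uses at most two consecutive clock values. So there are $O(NL)=O(k\log^2k)$ moves. Adding them to $s=0$ in the order of the run derives $t=0$ in width $k+1$. ∎

### A.6 No shortcut: proof of Proposition 4.3(b)

Fix a set $S$ of at most $r/2$ tokens. By Lemma A.3, there is a valid $z^*$ such that all tokens of $S$ lie at cells of $R(z^*)$. Validity implies $0<z^*<z_{\max}$.

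Call a token *inner* if it is not in $s\cup t$. A token set $P$ is *light* if it has at most $k$ inner tokens outside $S$. It then has at most $k+r/2\le N$ inner tokens, and at most $3N$ tokens in all. Two cycles are *adjacent* if their union is light.

We will define a bit $\phi(g)$ for every light cycle $g$ so that
$$\phi(g+g')=\phi(g)+\phi(g')\quad\text{for adjacent }g,g',\tag{3}$$
$$\phi(t)=1,\qquad \phi(s)=\phi(\emptyset)=0,\qquad \phi(g)=0\ \text{ for every move }g=0.\tag{4}$$
This suffices. By induction, every line $g=b$ of a $(k,S\cup s\cup t)$-derivation has $g$ a light cycle and $b=\phi(g)$. So $0=1$ is not derivable.

We will repeatedly use the following fact.

> **Matching.** Suppose a cycle has exactly one inner token at $i$, and this token puts a value with clock in $[1,T-1]$ on the main wire $ij$. Then some inner token of the cycle at $j$ puts the same value on $ij$.

This follows from the definition of a cycle, because tokens of $s\cup t$ use only the clocks $0$ and $T$.

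#### The time of a cycle

A level $h\in\{2,\dots,T-1\}$ is *quiet* for a light set if at most $\eta N$ of its tokens have clock $h-1$. Tokens with these clocks are inner, so fewer than $\kappa=1/\eta$ levels fail to be quiet.

For a light cycle $g$, let $\mu_h(g,i)$ be the parity of the number of its tokens at $i$ with clock at least $h$.

**Lemma A.4.** If $h$ is quiet for $g$, then $\mu_h(g,i)$ takes one value $\mu_h(g)$ on all but at most $15\eta N$ cells.

*Proof.* Consider a main wire $ij$ such that no token of $g$ at $i$ or $j$ leaves it blank or has clock $h-1$. Summing the cycle condition over all values with clock at least $h$ gives $\mu_h(g,i)=\mu_h(g,j)$. The number of other main wires is at most
$$3N\eta D+D|R_0|+\eta ND\le5\eta DN.$$
Now apply (2) to the minority. ∎

Suppose $\mu_h(g)\ne\mu_{h'}(g)$ for quiet levels $h<h'$. Then at least $(1-30\eta)N$ cells have a token of $g$ with clock in $[h,h')$, and these tokens are inner. There are at most $N$ inner tokens, so $\mu_h(g)$ changes at most once along the quiet levels.

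If it does change, call $g$ *running*. Let $\theta<\theta^+$ be the consecutive quiet levels between which it changes. Then $\theta^+\le\theta+\kappa$. We call $\theta=\theta(g)$ the *time* of $g$.

A cell is *regular* for a running $g$ if it lies outside $R_0$, has exactly one inner token of $g$, and that token has clock in $[\theta,\theta^+)$. By the count above, any light set containing $g$ has two or more inner tokens at no more than $30\eta N$ cells. This has two consequences.

- At most $61\eta N$ cells are irregular.
- If $g,g'$ are adjacent and running, then all but at most $152\eta N$ cells are regular for both, with the same inner token. In particular, $|\theta(g)-\theta(g')|<\kappa$.

#### The contents of the registers

We consider the register $x$ only when $\theta\le4.75L$, and $y$ only when $\theta\ge2L$. In these ranges the register is checked at every regular cell.

A token *agrees* with a codeword $c$ in a register if more than $(1-\delta)D$ of its main wires are live and carry the symbol of $c$ there. If the register is checked, every local word extending it must then be the local word of $c$.

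Write $x(g)=z$ if, for some $c\in\mathcal C_z$, the inner tokens of at least $(1-122\eta)N$ regular cells agree with $c$ in $x$. Define $y(g)$ likewise. By (1), two distinct lifted codewords have different local words on at least $(\delta-\lambda)N$ cells. So these values are unique when they exist. Any condition on $x(g)$ or $y(g)$ below includes existence.

**Lemma A.5.** Let $g,g'$ be adjacent running cycles whose times both lie in the range for $x$. If $x(g)=z$, then $x(g')=z$. The same holds for $y$.

*Proof.* Let $c$ witness $x(g)=z$. Let $I$ be the set of cells irregular for $g'$. Let $A$ consist of $I$ and the regular cells whose inner token in $g'$ does not agree with $c$. Then
$$|A|\le(122+152)\eta N\le\delta N/8.$$

At a cell of $A\setminus I$, the local word differs from that of $c$. So at least $(\delta-\eta)D\ge\delta D/2$ of its live wires carry a wrong symbol. By matching, each of these wires leads to a cell of $A$. Now (1) gives
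$$(|A|-|I|)\,\delta D/2\le D|A|(\delta/8+\lambda)\le\delta D|A|/4 .$$
Hence $|A|\le2|I|\le122\eta N$. ∎

#### Exact counting

The next lemma replaces errors of order $\eta N$ by errors that must be paid for with extra tokens. Let $g$ be running, and assume one of two cases:

- **(i)** $2.25L\le\theta\le2.75L$, and $c$ witnesses $x(g)=z$. Put $R=R(z)$.
- **(ii)** $4.25L\le\theta\le4.75L$. Put $R=R_0$.

A cell outside $R$ is *good* if it has exactly one inner token and all wire clocks of that token differ from $\theta$ by less than $L/8$. In case (i), the token must also agree with $c$ in $x$. By the rules of phases 3 and 5, the main wires from a good cell to cells outside $R$ are live in its token.

Let $M$ be the set of cells outside $R$ with at least two inner tokens.

**Lemma A.6.** At most $\frac98|M|$ cells outside $R$ fail to be good. Hence $g$ has at least
$$N-|R|+\tfrac78|M|$$
inner tokens at cells outside $R$.

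*Proof.* Since $|M|\le30\eta N$, Lemma A.1 applies with $\rho=\delta/8$ and gives a set $\bar M$.

Let $W_j$ be the set of cells outside $R$ with exactly one inner token, where that token has clock within $\kappa+j$ of $\theta$ and, in case (i), agrees with $c$. For $j\le\log N+1$, all cells of $W_j$ are good, by the choice of $L$. Let $U_j$ be the complement of $R\cup\bar M\cup W_j$. Then $U_{j+1}\subseteq U_j$ and $|U_0|\le122\eta N$.

Suppose a cell $i\notin R\cup\bar M$ has more than $(1-\delta)D$ neighbors in $W_j$. Their wires to $i$ are live, so by matching their values appear in inner tokens at $i$. As $i\notin M$, it has exactly one inner token. The clock of this token is within $\kappa+j+1$ of $\theta$, and in case (i) the token agrees with $c$. Thus $i\in W_{j+1}$.

So every cell of $U_{j+1}$ has at least $\delta D$ neighbors outside $W_j$. At most $\eta D$ of them lie in $R$, and fewer than $\delta D/8$ lie in $\bar M$. At least $\delta D/2$ therefore lie in $U_j$. By (1),
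$$|U_{j+1}|\,\delta D/2\le D|U_j|(122\eta+\lambda)\le\delta D|U_j|/4 .$$
The sets halve at each step, so $U_{\lfloor\log N\rfloor+1}=\emptyset$. Every cell outside $R\cup\bar M$ is therefore good.

For the last claim, count one token for each good cell and two for each cell of $M$. ∎

We apply this lemma once in each of the two phases.

**Lemma A.7.** If $g$ is running and $4.25L\le\theta\le4.75L$, then $x(g)$ and $y(g)$ exist, and $y(g)-x(g)\in\{0,1\}$.

*Proof.* The cycle $g$ has at most $N$ inner tokens. By Lemma A.6, only $O(|R_0|)=o(m)$ cells outside $R_0$ fail to be good.

Give each good cell an assignment showing that it passes the test, and give the other cells arbitrary assignments. Two good cells agree along any auxiliary wire between them, because tokens of $s\cup t$ put zero there.

Set each bit of the test to its majority value among the cells that use it. By edge expansion, the number of cells in the minority is at most the number of that bit's wires whose ends disagree. Summed over all bits, this is $o(m)$. So all but $o(m)$ cells outside $R_0$ are good and agree with the majority assignment.

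The majority assignment thus violates $o(m)$ of at least $m$ constraints. By result 3, its input is within $\eta m$ bits of an accepted pair $(c,c')$. Each input bit is used by at most $2B$ cells. Hence all but $61\eta N+2\eta N+o(m)\le122\eta N$ cells are regular and agree with $c$ in $x$ and with $c'$ in $y$. ∎

Call a running cycle *critical* if $2.25L\le\theta\le2.75L$ and $x(g)=z^*$. The next lemma is where the difference between $k$ and $k+1$ is used.

**Lemma A.8.** Each critical cycle $g$ can be given an integer $\sigma(g)$ with $|\sigma(g)-\theta(g)|<L/8$, so that adjacent critical cycles receive the same integer.

*Proof.* No token of $S$ lies outside $R(z^*)$. Lemma A.6 and lightness therefore give
$$k-1+\tfrac78|M|\le k .$$
So $|M|\le1$, and every cell outside $R(z^*)\cup M$ is good. In particular, each of the $k-1$ cells outside $R(z^*)$ has an inner token of $g$.

Fix a main wire $e_0$ with both ends outside $R(z^*)$. At least one end is good. Let $\sigma(g)$ be the clock that its inner token puts on $e_0$. If both ends are good, matching shows that they give the same value.

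Let $g'$ be critical and adjacent to $g$. The union $g\cup g'$ has at most $k$ inner tokens at these $k-1$ cells. So it has exactly one inner token at some end of $e_0$. That end is good for both cycles and has the same token in both. Hence $\sigma(g)=\sigma(g')$. ∎

#### Early and late cycles

Call a running cycle *early* if one of the following holds, and *late* otherwise.

- **(E1)** $\theta\le4.5L$ and $x(g)<z^*$.
- **(E2)** $g$ is critical, $y(g)=z^*$, and $\sigma(g)>2.5L$.
- **(E3)** $2.75L<\theta\le4.5L$ and $x(g)=y(g)=z^*$.
- **(E4)** $\theta>4.5L$ and $y(g)\le z^*$.

**Lemma A.9.** Adjacent running cycles are both early or both late. An early cycle has $\theta<6L$, and a late cycle has $\theta>L/2$.

*Proof.* Let $g$ be early, and let $g'$ be running and adjacent to $g$. Their times $\theta,\theta'$ differ by less than $\kappa$. We show that $g'$ is early.

*Both times exceed $4.5L$.* Lemma A.5 transfers (E4).

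*Both times are at most $4.5L$.* Lemma A.5 transfers (E1). Suppose $g$ satisfies (E2) or (E3). Then $\theta>2.375L$, so $\theta'>2.25L$, and Lemma A.5 gives $x(g')=y(g')=z^*$. If $\theta'>2.75L$, then $g'$ satisfies (E3). Otherwise $g'$ is critical, and there are two possibilities.

- If $g$ satisfies (E2), then $\sigma(g')=\sigma(g)>2.5L$ by Lemma A.8.
- If $g$ satisfies (E3), then $\sigma(g')>2.75L-\kappa-L/8>2.5L$.

Either way, $g'$ satisfies (E2).

*Exactly one time exceeds $4.5L$.* By Lemmas A.7 and A.5, both cycles have the same register values $(z,z')$, with $z'\in\{z,z+1\}$. For such a pair,
$$z'\le z^*\iff z<z^*\ \text{ or }\ z=z'=z^*.$$
So the definitions of early on the two sides of $4.5L$ agree.

Finally, if $\theta\ge6L$, the rule of phase 7 gives $y(g)=z_{\max}>z^*$, so the cycle is late. If $\theta\le L/2$, the rule of phase 1 gives $x(g)=0<z^*$, so it is early. ∎

#### The invariant

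For a light cycle $g$, define
$$\phi(g)=\begin{cases}\mu_h(g)\text{ for any quiet }h,&\text{if $g$ is not running},\\ \mu_h(g)\text{ for any quiet }h>\theta(g),&\text{if $g$ is early},\\ \mu_h(g)\text{ for any quiet }h\le\theta(g),&\text{if $g$ is late}.\end{cases}$$

At every level, $\mu_h$ equals $1$ for $t$, and equals $0$ for $s$, for $\emptyset$ and for each move. This proves (4).

For (3), let $g,g'$ be adjacent. The cycles $g$, $g'$ and $g+g'$ all lie in the light set $P=g\cup g'$. By Lemma A.9, those that are running are all early or all late. If one is early, choose a level $h\in[6L,T-1]$ that is quiet for $P$. Otherwise choose such a level in $[2,L/2]$. These levels exist because fewer than $\kappa$ levels fail to be quiet.

The level $h$ is quiet for all three cycles, and Lemma A.9 gives $\phi=\mu_h$ on each of them. Since $45\eta<1$, Lemma A.4 provides a cell $i$ at which all three take their majority values. At this cell,
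$$\mu_h(g+g',i)=\mu_h(g,i)+\mu_h(g',i).$$
This proves (3), and completes the proofs of Proposition 4.3 and Theorem 5.1. ∎
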